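\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Deterministic Sequencing of Learning and Coverage:\\
A Descent Inequality and a Short Regret Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Deterministic Sequencing of Learning and Coverage (DSLC)
algorithm, with which a robot team covers a graph while learning an unknown
sensory field. Wei, McDonald, and Srivastava bound its expected coverage regret
by $O(T^{2/3}(\log T)^3)$, using an information-gain estimate and a convergence
theorem for gossip partitioning. We give a short, self-contained proof that
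needs neither. The regret at any instant is at most a constant times the largest
saving in coverage cost available to two neighboring robots, and these savings
telescope. The argument applies to every nondegenerate prior covariance. It
gives $O(T^{2/3})$ for each positive field, and $O(T^{2/3}\log T)$ on average
over the positive fields under the prior.
\end{abstract}

\section{Introduction}

A robot team deployed in an unfamiliar environment rarely knows where it is
needed most. In \emph{adaptive coverage}, this need is described by a sensory
function $\phi$ that the robots can only measure with noise. Time spent
measuring is time spent away from good positions, and a regret bound quantifies
how well a policy manages this conflict.

When $\phi$ is known, Lloyd-type methods steer the team to a centroidal Voronoi
partition~\cite{Cortes}. On graphs, Durham \emph{et al.}~\cite{Durham10,Durham12}
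let two neighboring robots at a time optimally redivide their joint territory.
They prove that this process reaches a pairwise-optimal partition, and that such
partitions are centroidal Voronoi. When $\phi$ is unknown, coverage has been
combined with Gaussian process regression in~\cite{Todescato,Benevento}.

Wei, McDonald, and Srivastava~\cite{WMS} introduced DSLC, which alternates
sampling with pairwise partitioning. Their main result~\cite[Theorem~4]{WMS}
states that, under a squared exponential prior and a suitable schedule, the
expected regret up to time $T$ is $O(T^{2/3}(\log T)^3)$. The proof controls the
number of samples through mutual information and the kernel estimate of Srinivas
\emph{et al.}~\cite{Srinivas}. It then uses the two results of Durham
\emph{et al.} to wait for convergence under the estimated field, and finally
studies the posterior law of the regret at the limit. The recent multitask
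extension~\cite{WMS26} also proceeds through information gain and convergence.

In this paper, we track the \emph{true} coverage cost and never ask whether the
partitions converge. An update that is optimal for the estimated field is nearly
optimal for the true one. Hence the cost falls in expectation whenever the
regret is large compared with the estimation error, and it can only fall by a
bounded amount. Summing a descent inequality in this way is standard in
nonconvex optimization; see Ghadimi and Lan~\cite{GL}. In a related spirit,
Benad\`e \emph{et al.}~\cite{BDL} derive bandit algorithms from the existence of
improving local moves.

This work makes two contributions. First, we bound the instantaneous regret by
the best pairwise saving. This is a quantitative form
of~\cite[Proposition~2.8]{Durham12}, and its proof examines just two kinds of
update. Second, we combine this bound with a count of samples to prove the
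theorem of~\cite{WMS} for the same algorithm and schedule, with fewer logarithms
and no assumption on the kernel. None of the results cited above is used in the
proof.

Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the model and the
algorithm. Section~\ref{sec:analysis} contains the proof.
Section~\ref{sec:example} shows by example that the positivity of $\phi$ assumed
in~\cite{WMS} is necessary, and Section~\ref{sec:conclusions} concludes.

\section{Problem Formulation}\label{sec:problem}

The setting is that of~\cite{WMS}, with $N\ge2$ robots.

\subsection{Graph Representation of Environment}

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices and edge lengths
$w>0$ of total $D$. For a connected set $U\subseteq V$, let $d_U$ be the
shortest-path distance in the subgraph induced by $U$, so that $d_U\le D$. The
sensory function $\phi:V\to\mathbb{R}_{>0}$ is viewed as a vector. We write
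$\norm{\cdot}$ for the $\ell_1$ norm and set
\[
\phi_{\min}=\min_v\phi(v),\qquad \kappa=\norm{\phi}/\phi_{\min}\ge n .
\]

\subsection{Nonparametric Estimation}

A sample at $v$ returns $\phi(v)$ plus independent $\mathcal N(0,\sigma^2)$
noise. The robots use a prior $\mathcal N(\mu_0,\Lambda_0^{-1})$ with marginal
variances at most $\sigma_0^2$. Suppose that $v$ has been sampled $m_v$ times,
with results adding up to $s_v$, and let $M=\operatorname{diag}(m_v)$. The
posterior covariance $\Sigma$ and mean $\hat\phi$ are given by\footnote{The
factor $\sigma^{-2}$ in front of $s$ is missing from the printed formula for the
posterior mean in~\cite{WMS}.}
\begin{equation}\label{eq:post}
\Sigma^{-1}=\Lambda_0+\sigma^{-2}M,\qquad
\hat\phi=\Sigma(\Lambda_0\mu_0+\sigma^{-2}s).
\end{equation}

\subsection{Voronoi Partition and Coverage Cost}

A \emph{state} $x=(\eta,P)$ consists of a partition of $V$ into connected cells
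$P_1,\dots,P_N$ and robot positions $\eta_i\in P_i$. Put
$\rho_x(v)=d_{P_i}(\eta_i,v)$ for $v\in P_i$. The coverage cost is
\[
\cH(x)=\phi^{\top}\rho_x\in[0,D\norm{\phi}].
\]
The centroids $c(P)=(c_1,\dots,c_N)$ minimize the cost for fixed $P$. The
Voronoi partition $\cV(\eta)$, which gives each vertex to a nearest robot,
minimizes it for fixed $\eta$.

\subsection{Performance Evaluation}

\begin{definition}[Coverage regret~\cite{WMS}]
The regret of a state $x=(\eta,P)$ is
\begin{equation}\label{eq:regret}
\begin{split}
R(x)={}&\big[\cH(x)-\cH(c(P),P)\big]\\
&+\big[\cH(x)-\cH(\eta,\cV(\eta))\big],
\end{split}
\end{equation}
and $R_t(\phi)$ is the regret of the state at time $t$.
\end{definition}

Both brackets are nonnegative, so $0\le R(x)\le2D\norm{\phi}$.

\section{The DSLC Algorithm}\label{sec:algorithm}

DSLC has parameters $\alpha\in(0,1)$ and $\beta>1$. Each epoch $k=1,2,\dots$
runs through the following phases.

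\subsection{Estimation and Information Propagation Phases}

As long as $\max_v\Sigma_{vv}>\alpha^k\sigma_0^2$, one more sample is scheduled
at a vertex of largest posterior variance, with a fixed rule for ties. Since
$\Sigma$ does not depend on the sampled values, the counts $m_v$ are
deterministic. The robots collect the samples in their own cells, share them,
and compute the posterior mean $\hat\phi_k$. As in~\cite{WMS}, each sample and
each propagation phase takes a bounded number of time steps.

\subsection{Coverage Phase}

Robots $i$ and $j$ are \emph{adjacent} if an edge joins $P_i$ to $P_j$. A
\emph{move} of this pair places them at distinct vertices $a,b$ of
$U=P_i\cup P_j$. Robot $i$ receives the vertices $v\in U$ with
$d_U(a,v)\le d_U(b,v)$, and robot $j$ receives the rest of $U$.

By the triangle inequality, $d_U(a,\cdot)-d_U(b,\cdot)$ is nondecreasing along
shortest paths in $U$ from $a$, and nonincreasing along those from $b$. Thus, as
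noted in~\cite{Durham12}, such a path from either robot to a vertex of its new
cell stays in that cell. A move therefore turns $x$ into a state $y$ with
\begin{equation}\label{eq:move}
\rho_y(v)=
\begin{cases}
\min\{d_U(a,v),d_U(b,v)\}, & v\in U,\\
\rho_x(v), & v\notin U.
\end{cases}
\end{equation}

The coverage phase lasts $\lceil\beta^k\rceil$ steps. In each step, a random
adjacent pair makes a move that minimizes $\hat\phi_k^{\top}\rho_y$. The law of
the pair is left open in~\cite{WMS}. We take it to be randomly persistent, as
in~\cite{Durham10}: given the past, each adjacent pair is drawn with probability
at least some $p>0$. Uniform selection satisfies this with $p=1/\binom N2$.

\section{Analysis of DSLC Algorithm}\label{sec:analysis}

We first count samples, then compare the regret with the saving offered by one
move, and finally sum over time. Unless stated otherwise, $\phi$ is fixed and
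$\E$ averages over the noise and the random pairs. We write $A\lesssim B$ if
$A\le CB$, where $C$ may depend on the graph, the prior, and the other
parameters above, but not on $\phi$, $k$, or $T$.

\subsection{Sample Counts and Uncertainty Reduction}

\begin{lemma}[Sampling]\label{lem:sample}
The first $k$ epochs use $\lesssim\alpha^{-k}$ samples, and
$\E\norm{\hat\phi_k-\phi}\lesssim(1+\norm{\phi})\,\alpha^{k/2}$.
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:post},
\begin{equation}\label{eq:psd}
\sigma^{-2}\,\Sigma M\Sigma\preceq\Sigma\,\Sigma^{-1}\Sigma=\Sigma .
\end{equation}
The $(v,v)$ entry gives $\sigma^{-2}m_v\Sigma_{vv}^2\le\Sigma_{vv}$, that is,
$m_v\le\sigma^2/\Sigma_{vv}$. In the first $k$ epochs, $v$ is scheduled only
while $\Sigma_{vv}>\alpha^k\sigma_0^2$. It is therefore sampled at most
$1+\sigma^2/(\alpha^k\sigma_0^2)$ times.

Again by~\eqref{eq:post},
\[
\hat\phi_k-\phi=\Sigma\Lambda_0(\mu_0-\phi)+\sigma^{-2}\Sigma(s-M\phi).
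\]
Here the diagonal entries of $\Sigma$, and hence all its entries, are at most
$\alpha^k\sigma_0^2$ in absolute value. So the first term has norm
$\lesssim(1+\norm{\phi})\alpha^k$. The second term has mean zero, and its
covariance is the left side of~\eqref{eq:psd}. Each of its coordinates thus has
standard deviation at most $\alpha^{k/2}\sigma_0$.
\end{IEEEproof}

\subsection{Descent within Coverage Phase}

\begin{definition}[Pairwise gain]
For an adjacent pair $i,j$, let $g_{ij}(x)$ be the maximum of $\cH(x)-\cH(y)$
over the moves $x\to y$ of that pair. Let $g(x)$ be the largest $g_{ij}(x)$.
\end{definition}

Enlarging a vertex set can only shorten distances. By~\eqref{eq:move}, the
\emph{stationary move} $(a,b)=(\eta_i,\eta_j)$ thus has $\rho_y\le\rho_x$ at
every vertex. In particular, all gains are nonnegative.

\begin{lemma}[Regret versus gain]\label{lem:gain}
Every state $x$ satisfies $R(x)\le n\kappa\,g(x)$.
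\end{lemma}

\begin{IEEEproof}
Write $g=g(x)$. Each robot $i$ is adjacent to some robot $j$. The move
$(a,b)=(c_i,\eta_j)$ has $\rho_y\le d_{P_i}(c_i,\cdot)$ on $P_i$ and
$\rho_y\le\rho_x$ elsewhere. Hence
\[
\sum_{v\in P_i}\phi(v)\big(\rho_x(v)-d_{P_i}(c_i,v)\big)\le g .
\]
Summing over $i$ bounds the first bracket in~\eqref{eq:regret} by
$Ng\le\kappa g$.

For the second bracket, we claim that every edge $(u,v)$ satisfies the following
approximate form of Bellman's shortest-path condition:
\begin{equation}\label{eq:edge}
\rho_x(v)\le\rho_x(u)+w(u,v)+g/\phi_{\min}.
\end{equation}
Within a cell, this follows from the triangle inequality. If $u\in P_i$ and
$v\in P_j$ with $i\ne j$, let $y$ result from the stationary move of $i,j$. Then
$\rho_y(v)\le\rho_x(u)+w(u,v)$ by~\eqref{eq:move}. Since $\rho_y\le\rho_x$
everywhere, we also have $\phi(v)(\rho_x(v)-\rho_y(v))\le g$. These two
inequalities give~\eqref{eq:edge}.

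Now add~\eqref{eq:edge} along a shortest path in $G$ to $v$ from a nearest
robot, at whose position $\rho_x$ vanishes:
\[
\rho_x(v)-\min_i d_V(\eta_i,v)\le(n-1)\,g/\phi_{\min}.
\]
No partition serves $v$ from a distance smaller than $\min_i d_V(\eta_i,v)$.
Multiplying by $\phi(v)$ and summing over $v$ therefore bounds the second
bracket by $(n-1)\kappa g$.
\end{IEEEproof}

\subsection{An Upper Bound on Expected Coverage Regret}

In~\cite{WMS}, $\phi$ is a positive function that is assigned a Gaussian prior.
The expected regret may thus refer to a fixed field or to an average over
positive fields. The next theorem implies the bound $O(T^{2/3}(\log T)^3)$
of~\cite[Theorem~4]{WMS} in both senses.

\begin{theorem}\label{thm:main}
Run DSLC with $\alpha=\beta^{-2/3}$ and any positive definite $\Lambda_0$, and
let $T\ge2$.
\begin{enumerate}
\item[(i)] For every positive $\phi$,
\[
\E\Bigg[\sum_{t=1}^TR_t(\phi)\Bigg]\lesssim\kappa\,(1+\norm{\phi})\,T^{2/3}.
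\]
\item[(ii)] If $\phi$ is drawn from the prior conditioned on being positive, the
expected cumulative regret is $\lesssim T^{2/3}\log T$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Steps 1--3 prove (i), and Step 4 deduces (ii).

\smallskip\noindent\textbf{Step 1 (Estimation and propagation phases):}
By Lemma~\ref{lem:sample}, these phases of epoch $k$ last $\lesssim\alpha^{-k}$
steps. Their regret is $\lesssim\norm{\phi}\alpha^{-k}$.

\smallskip\noindent\textbf{Step 2 (Coverage phases):}
Let $x_0,\dots,x_L$ be the states in the coverage phase of epoch $k$, where
$L=\lceil\beta^k\rceil$. Suppose that the pair $i,j$ is drawn at $x_\ell$, and
let $y$ attain $g_{ij}(x_\ell)$. The algorithm chose $x_{\ell+1}$, so
$\hat\phi_k^{\top}(\rho_{x_{\ell+1}}-\rho_y)\le0$ and
\begin{align*}
\cH(x_{\ell+1})-\cH(y)
&\le(\phi-\hat\phi_k)^{\top}(\rho_{x_{\ell+1}}-\rho_y)\\
&\le D\norm{\hat\phi_k-\phi}.
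\end{align*}
This gives the descent inequality
\begin{equation}\label{eq:descent}
g_{ij}(x_\ell)\le\cH(x_\ell)-\cH(x_{\ell+1})+D\norm{\hat\phi_k-\phi}.
\end{equation}
Gains are nonnegative, and a pair of largest gain is drawn with conditional
probability at least $p$. The left side of~\eqref{eq:descent} thus has
expectation at least $p\,\E g(x_\ell)$. Summing over $\ell$, the costs
telescope, and Lemma~\ref{lem:gain} yields
\[
\E\sum_{\ell=0}^{L-1}R(x_\ell)\le
\frac{n\kappa D}{p}\Big(\norm{\phi}+L\,\E\norm{\hat\phi_k-\phi}\Big).
\]
The last state $x_L$ adds at most $2D\norm{\phi}$. By Lemma~\ref{lem:sample},
the expected regret of the phase is
$\lesssim\kappa(1+\norm{\phi})(1+\beta^k\alpha^{k/2})$.

\smallskip\noindent\textbf{Step 3 (Sum over epochs):}
Since $\alpha^{-k}=\beta^k\alpha^{k/2}=\beta^{2k/3}$, the expected regret of
epoch $k$ is $\lesssim\kappa(1+\norm{\phi})\beta^{2k/3}$. This epoch can begin
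by time $T$ only if $\beta^{k-1}\le T$. As regret is nonnegative, summing the
geometric series over all such $k$ proves (i).

\smallskip\noindent\textbf{Step 4 (Average over the prior):}
By (i) and the trivial bound $2D\norm{\phi}T$, the expected regret given $\phi$
is
\[
\lesssim T^{2/3}(1+\norm{\phi})^2\sum_{v}\min\{1/\phi(v),T\}.
\]
On the positive orthant, the conditioned Gaussian density times
$(1+\norm{\phi})^2$ is $\lesssim e^{-\norm{\phi}}=\prod_ve^{-\phi(v)}$. Part (ii)
now follows from
$\int_0^\infty\min\{1/z,T\}e^{-z}\,dz\le2+\log T$.
\end{IEEEproof}

\begin{remark}
Step 2 avoids two difficulties in the original argument. The convergence theorem
of~\cite{Durham12} assumes positive weights, whereas $\hat\phi_k$ can have
negative entries; inequality~\eqref{eq:descent} holds for any $\hat\phi_k$.
Also, \cite{WMS} treats $R_t(\phi)$ as a Gaussian linear form in $\phi$,
although the centroids in~\eqref{eq:regret} depend on $\phi$. Here the law of
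$R_t(\phi)$ is never needed.
\end{remark}

\begin{remark}
The sample count in Lemma~\ref{lem:sample} is the one noted
in~\cite[Remark~2]{WMS} for independent vertices. Information gain gives a count
with better dependence on $n$, which we do not recover. The regret theorem
of~\cite{WMS} concerns growth in $T$ on a fixed graph, and its constant, like
ours, depends on $n$.
\end{remark}

\section{An Illustrative Example}\label{sec:example}

The restriction to positive fields in Theorem~\ref{thm:main}(ii) cannot be
dropped. Place two robots on the path $v_1v_2v_3$ with edge lengths $1$ and $2$,
and draw $\phi$ from the unconditioned prior. Every move gives each vertex to
its nearest robot, so both brackets in~\eqref{eq:regret} are nonnegative after a
move, whatever the signs of $\phi$. The other time steps contribute $O(T^{2/3})$
in expected absolute value, since Lemma~\ref{lem:sample} does not use
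positivity.

For $\phi=(1,-3,-2)$, the placements $\{v_1,v_2\}$, $\{v_1,v_3\}$, and
$\{v_2,v_3\}$ cost $-4$, $-3$, and $1$. The first is selected, with cells
$\{v_1\}$ and $\{v_2,v_3\}$. The centroid of the second cell is $v_3$, with cost
$-6$, so the first bracket equals $2$. By continuity, each move leaves regret at
least $1$ whenever $\phi$ and $\hat\phi_k$ are both near $(1,-3,-2)$. By
Lemma~\ref{lem:sample}, the probability of this event is bounded away from zero
for large $k$. The last epoch that is certain to end by time $T$ has $\Omega(T)$
moves, so the expected regret is $\Omega(T)$.

\section{Conclusions}\label{sec:conclusions}

The regret guarantee of DSLC follows from a count of samples, a comparison of
regret with pairwise gain, and a telescoping sum. The kernel assumption is
unnecessary, and so are the logarithmic factors when the field is fixed. The
estimator enters only through Lemma~\ref{lem:sample}, so any sampling scheme
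with those two properties obeys the same bounds. It would be interesting to find
an analogue of Lemma~\ref{lem:gain} for the heterogeneous teams of~\cite{WMS26}.

\end{document}
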